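# On the optimality of incremental neural network training in $L_q$: the range is $2\le q\le 4$

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare incremental and global training of two-layer networks on each target function separately. The algorithm adds two threshold or ReLU-type units per stage, chosen greedily for the $L_q$ error, and then refits the linear parameters. Inputs are uniform on a sphere. For $2\le q\le4$ we prove that every $O(k\log k)$ stages halve the error, until it is within a factor $1+\varepsilon$ of the error of the best $k$-unit network. Nothing is assumed about the target or about the weights of that network. The range is exact: for every other $q\in(1,\infty)$ there are targets that $k$ units approximate well, but on which every run makes almost no progress for $k^\kappa$ stages, with $\kappa>1$.

## 1 Introduction and background

An incremental algorithm replaces one non-convex problem in many parameters by a sequence of problems in few. The basic question is how many extra units this simplification costs.

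Jones [9] and Barron [2] proved convergence rates for targets in the convex hull of the units, and Donahue *et al.* [5] carried them to Banach spaces. Meir and Maiorov [13] treated the Sobolev class $W_2^r$ in $L_q$. Their rates are nearly optimal for $q\le2$, and they asked whether incremental algorithms are optimal for every $q$. Later, Siegel and Xu [15] bounded the error of the orthogonal greedy algorithm by the entropy of the convex hull. Li and Zhang [11] recently obtained such a bound in $L_q$, $q>2$, up to a logarithm. See [12] for the best-approximation rates with which these can be compared.

These results concern classes of targets. They allow an algorithm to be far worse than global training on a given function. Comparisons with the best $k$-term approximation of each function, known as Lebesgue-type inequalities, are available under restricted isometry, sparse eigenvalue or incoherence assumptions [4, 16, 17]. For the trigonometric system, Temlyakov [16] obtains near-optimality for all $2\le q<\infty$. Neural units violate such assumptions, because two units can be arbitrarily close and can cancel. Accordingly, the bounds for selection from a finite pool of neurons depend on the conditioning of the pool [6].

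Our main contribution is to answer the question of [13] in this stronger, function-by-function sense. With two units per stage, incremental training is optimal for every target, up to a logarithmic factor in the width, **if and only if $2\le q\le4$**. Outside this range the cost is polynomial.

The upper bound regroups an arbitrary $k$-unit network into $O(k)$ pairs whose square function is controlled in $L_q$. The regrouping draws on Whitney extension for finite sets [7] and on random partitions [10]. The estimate adapts Córdoba's $L_4$ argument [3], organized by intermediate scales as in [8]. The lower bound uses families of almost concurrent hyperplanes.

## 2 Problem statement

Fix integers $d\ge2$ and $s\ge0$, and let $1<q<\infty$. Let $S$ be the unit sphere of $\mathbf R^{d+1}$, with geodesic distance and uniform probability measure $|\cdot|$. Write $\|\cdot\|=\|\cdot\|_q$ and $J(f)=|f|^{q-2}f$. Let $\mathcal P$ be the homogeneous polynomials of degree $s$, and put $H_u(x)=\mathbf 1\{u\cdot x>0\}$.

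A *unit* is a function $pH_u$ with $p\in\mathcal P$, and $u\in S$ is its *gate*. Define
$$V_Z=\Big\{p_0+\sum_{u\in Z}p_uH_u:\ p_0,p_u\in\mathcal P\Big\},\qquad \mathrm{lin}_k=\bigcup_{\#Z\le k}V_Z,\qquad E_k(f)=\inf_{g\in \mathrm{lin}_k}\|f-g\|.$$
Note that $V_Z=V_{\pm Z}$, where $\pm Z=Z\cup(-Z)$.

For $s=0$ these are the usual threshold networks. For $s=1$ every ReLU is a unit, and every unit is a limit of difference quotients of two ReLUs. In general, $(v\cdot x)^sH_u$ is a limit of $s$-th differences of $\mathrm{ReLU}^s$ neurons, and the powers $(v\cdot x)^s$ span $\mathcal P$. So $\mathrm{lin}_k$ is equivalent to the $\mathrm{ReLU}^s$ networks, up to closure and a constant factor in the width.

**Incremental algorithm.** Fix $0<t\le1$ and put $Z_0=\emptyset$. For $m=0,1,\dots$:

1. Let $h_m$ be the best $L_q$ approximation to $f$ from $V_{Z_m}$, and let $R_m=f-h_m$.
2. Choose a set $Y$ of at most two gates and $\phi\in V_Y$ whose *gain* $\|R_m\|^q-\|R_m-\phi\|^q$ is at least $t$ times the supremum over $\mathrm{lin}_2$. Put $Z_{m+1}=Z_m\cup Y$.

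Step 1 is convex, Step 2 involves a bounded number of parameters, and gates never move. Any sequence produced in this way is called a *run*.

Constants $c,C$ may depend on $d,s,q$. We use two elementary geometric facts. First, the *slabs* $T(u,\delta)=\{x\in S:|u\cdot x|\le\delta\}$ satisfy
$$|T(u,\delta)|\le C\delta,\qquad |T(u,\delta)\cap T(u',\delta')|\le \frac{C\delta\delta'}{\max\{\delta,\delta',\operatorname{dist}(u,\pm u')\}}.\tag{1}$$

Second, a *wedge* of angle $\vartheta\in(0,\pi]$ is a set $W=\{|\arg(x_2+ix_1)|<\vartheta/2\}$ in suitable orthonormal coordinates. The substitution $x_1\mapsto x_1/\vartheta$ carries the solid sector over $W$ to a set lying between two fixed balls. Hence, for $p\in\mathcal P$ and $r\in\{2,q\}$,
$$\sup_W|p|\ \asymp\ \Big(\frac1\vartheta\int_W|p|^r\Big)^{1/r}\ \asymp\ \text{largest coefficient of $p$ in } \frac{x_1}{\vartheta},x_2,\dots,x_{d+1}.\tag{2}$$
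The function $H_u-H_{u'}$ is supported on two opposite wedges of angle $\vartheta=\operatorname{dist}(u,u')$, both contained in $T(u,\vartheta)$.

## 3 Upper bound for every target

Put
$$M_q(k)=\begin{cases}k^{1/(q-1)}&1<q\le2,\\ k\log(2k)&2<q\le4,\\ k^{2-4/q}\log(2k)&q>4.\end{cases}$$

**Theorem 3.1** *For each $\varepsilon>0$ there is $c=c(d,s,q,t,\varepsilon)>0$ such that, for every $f\in L_q$, every run, every $k\ge1$ and all $m,n\ge0$,*
$$\|f-h_{m+n}\|\le\max\Big\{(1+\varepsilon)E_k(f),\ e^{-cn/M_q(k)}\|f-h_m\|\Big\}.$$

**Corollary 3.2** *Let $2\le q\le4$ and $\gamma>0$. If $\|f\|\le1$ and $E_k(f)\le k^{-\gamma}$ for all $k$, then $\|f-h_m\|\le C_{\gamma,t}(m/\log m)^{-\gamma}$ for $m\ge2$.*

To obtain the corollary, apply the theorem successively with $k=2^j$, $\varepsilon=1$ and $n=\lceil C_{\gamma,t}M_q(2^j)\rceil$. The error is at most $2^{1-j\gamma}$ after $O(j2^j)$ stages. In particular, for $2\le q\le4$ the algorithm attains the optimal exponent on every bounded class of targets, without knowing the class.

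The theorem rests on the following decomposition, whose constants do not depend on $Z$.

**Proposition 3.3** *Let $Z$ be finite, $\#Y\le k$ and $g\in V_{Z\cup Y}$. Then $g=v+\sum_{i=1}^n\phi_i$, where $v\in V_Z$, $n\le Ck$, and $\phi_i=p_i(H_{u_i}-H_{u_i'})$ with $p_i\in\mathcal P$ and distinct $u_i,u_i'\in\pm(Z\cup Y)$. Moreover $\|\phi_i\|\le C\|g\|$, and*
$$\sum_i\|\phi_i\|\le Ck^{1/q}\|g\|\quad(q\le2),\qquad \Big\|\sum_i\phi_i^2\Big\|_{q/2}\le C\,\frac{M_q(k)}k\,\|g\|^2\quad(q>2).\tag{3}$$

**Proof of Theorem 3.1** The errors do not increase. It therefore suffices to find a pair with gain at least $c\|R\|^q/M_q(k)$ whenever $R=R_m$ satisfies $\|R\|>(1+\varepsilon)E_k(f)$.

Normalize $\|R\|=1$, and choose $g\in\mathrm{lin}_k$ with $\|f-g\|\le1-\eta$, where $\eta=\varepsilon/(1+\varepsilon)$. Apply Proposition 3.3, with $Z=Z_m$, to $g-h_m$, whose norm is at most 2. By Step 1, $J(R)$ annihilates $V_{Z_m}$. Thus
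$$\sum_i\langle J(R),\phi_i\rangle=\langle J(R),g-h_m\rangle=1-\langle J(R),f-g\rangle\ge\eta .$$

Let $q>2$ and $L=M_q(k)/k$. We use $|a-b|^q\le|a|^q-qJ(a)b+C(|a|^{q-2}b^2+|b|^q)$, Hölder's inequality, $\sum|\phi_i|^q\le(\sum\phi_i^2)^{q/2}$ and (3). For $y>0$ they give
$$\sum_i\big(1-\|R-y\phi_i\|^q\big)\ge q\eta y-Cy^2L-C(y^2L)^{q/2}.$$
With $y$ a small multiple of $\eta/L$, the right side is at least $c\eta^2/L$. One of the $n\le Ck$ terms is therefore at least $c\eta^2/M_q(k)$.

Let $q\le2$. By (3), some $\phi=\phi_i/\|\phi_i\|$ has $\langle J(R),\phi\rangle\ge c\eta k^{-1/q}$. Since $|a-b|^q\le|a|^q-qJ(a)b+C|b|^q$, the gain of $y\phi$ is at least $c\eta k^{-1/q}y-Cy^q$. Optimizing over $y$ gives $c\eta^{q/(q-1)}k^{-1/(q-1)}$. ∎

The exponent 4 enters through the next lemma.

**Lemma 3.4** *For $i\le n$ let $\delta_i\in\{1,\frac12,\frac14,\dots\}$ and $T_i=T(c_i,C\delta_i)$. Suppose that functions $K_i$ satisfy*
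$$|K_i|\le C\delta_i^{-1}\mathbf 1_{T_i},\qquad \sum_i\delta_i\langle F,K_i\rangle^2\le C\|F\|_2^2\quad\text{for all }F\in L_2.\tag{4}$$
*Then for $g\in L_q$ the functions $\phi_i=\langle g,K_i\rangle\mathbf 1_{T_i}$ satisfy $\|\phi_i\|\le C\|g\|$ and (3), with $k=n$.*

**Proof** Put $a_i=\langle g,K_i\rangle$. Hölder's inequality gives $|a_i|\le C\delta_i^{-1/r}\|g\|_r$ for $1\le r\le\infty$, which proves the first claim.

Give the index $i$ the mass $1/\delta_i$. The map $g\mapsto(\delta_ia_i)$ is bounded from $L_1$ to $\ell_\infty$ and from $L_2$ to $\ell_2$. For $q\le2$ and $q'=q/(q-1)$, interpolation yields $\sum\|\phi_i\|^{q'}\le C\|g\|^{q'}$. Hölder's inequality then gives the first part of (3).

For the second part let $Gg=(\sum\phi_i^2)^{1/2}$. We have $\|Gg\|_2\le C\|g\|_2$ and $\|Gg\|_\infty\le C\sqrt n\|g\|_\infty$. By Marcinkiewicz interpolation it remains to prove
$$\|Gg\|_4^2\le C\log(2n)\|g\|_4^2.\tag{5}$$

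For each dyadic $\varrho\le1$ take a maximal $\varrho$-separated subset of $S$. To each of its points $w$ attach the set $\omega=\{u:\operatorname{dist}(u,\pm w)\le3\varrho\}$, and put $\varrho_\omega=\varrho$. For $l\ge0$ define
$$A_l(\omega)^2=\frac1{\varrho_\omega}\sum_{c_i\in\omega,\ \delta_i=2^{-l}\varrho_\omega}\delta_ia_i^2 .$$
Given $i,j$, let $\varrho$ be the largest dyadic number not exceeding $\max\{\delta_i,\delta_j,\operatorname{dist}(c_i,\pm c_j)\}$. Then $\delta_i,\delta_j\le\varrho$, and $c_i,c_j$ lie in a common $\omega$ of that size. By (1),
$$\|Gg\|_4^4=\sum_{i,j}a_i^2a_j^2|T_i\cap T_j|\le C\sum_\omega\varrho_\omega\Big(\sum_lA_l(\omega)^2\Big)^2.\tag{6}$$

Fix $l$. Each $i$ contributes to boundedly many $\omega$, so $\sum_\omega\varrho_\omega A_l(\omega)^2\le C\|g\|_2^2$. The $K_i$ that contribute to one $\omega$ are supported in a single slab of measure $C\varrho_\omega$. Applying (4) to the restriction of $g$ to that slab gives $A_l(\omega)^2\le C\|g\|_\infty^2$. Also $A_l(\omega)^2\le Cn2^{-l}\|g\|_\infty^2$, because $|a_i|\le C\|g\|_\infty$. Interpolating the sublinear map $g\mapsto A_l$, we obtain
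$$\sum_\omega\varrho_\omega A_l(\omega)^4\le C\min\{1,n2^{-l}\}\|g\|_4^4 .$$
Minkowski's inequality in (6) now gives (5), since $\sum_l\min\{1,n2^{-l}\}^{1/2}\le C\log(2n)$. ∎

**Proof of Proposition 3.3** We first assume that $d$ is odd, and put $\ell=s+(d+1)/2$.

*Step 1: recovering the weights from the function.* For smooth $\psi$ on $S$ let
$$\psi^-(\xi)=\tfrac12\big(\psi(\xi)-(-1)^s\psi(-\xi)\big),\qquad \mathcal C\psi(x)=\int_S(\xi\cdot x)^s\operatorname{sgn}(\xi\cdot x)\,\psi(\xi)\,d\xi .$$
By the Funk–Hecke formula (see [1, Appendix D], and [14] for $s=0$), $\mathcal C$ annihilates the spherical harmonics of degree $j\equiv s\pmod 2$. It multiplies the others by
$$\pm c\,\frac{\Gamma((j-s)/2)}{\Gamma((j+s+d+1)/2)}=\pm c'\prod_{i=0}^{\ell-1}(j-s+2i)^{-1}.$$
Pairing the factors $i$ and $\ell-1-i$ gives
$$\prod_{i=0}^{\ell-1}(j-s+2i)^2=\prod_{i=0}^{\ell-1}\big[j(j+d-1)-(s-2i)(s-2i+d-1)\big].$$
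This vanishes for $j=s,s-2,\dots\ge0$. Hence there is a polynomial $\Lambda$ of degree $\ell$ in the Laplace–Beltrami operator with
$$\mathcal C\Lambda\mathcal C\psi=\psi^-,\qquad\Lambda\mathcal P=0 .$$

Let $X=\pm(Z\cup Y)$, and write $g=p_0+\sum_{u\in X}p_u\operatorname{sgn}(u\cdot x)$ with $p_{-u}=-p_u$. Extend $\psi$ to be positively homogeneous of degree $s$, and set
$$\mu(\psi)=\frac1{s!}\sum_{u\in X}\big(p_u(\partial)\psi\big)(u).$$
By symmetry $\mu(\psi)=\mu(\psi^-)$. Differentiation under the integral gives $\mu(\mathcal CK)=\langle g-p_0,K\rangle$. Since $\Lambda p_0=0$, it follows that
$$\mu(\psi)=\langle g,\Lambda\mathcal C\psi\rangle.\tag{7}$$

*Step 2: telescoping.* Order $X$ with the points of $\pm Z$ first. Fix $\varphi\in C_c^\infty((-1,1)^{d+1})$ whose integer translates sum to 1, and a shift $y\in[0,1]^{d+1}$. The cells of level $j\ge1$ are the cubes $Q=2^{-j}(z+y+(-1,1)^{d+1})$, $z\in\mathbf Z^{d+1}$, with $\varphi_Q(\xi)=\varphi(2^j\xi-z-y)$. The only cell of level 0 is $\mathbf R^{d+1}$, with $\varphi_Q=1$.

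If $Q$ meets $X$, let $u_Q$ be the first point of $Q\cap X$. Summing over such cells of level $j$, with $\mu$ acting in $\xi$, put
$$g_j(x)=\sum_Q\mu\big(\varphi_Q(\xi)(\xi\cdot x)^s\big)\operatorname{sgn}(u_Q\cdot x).$$
Note that $p(\partial_\xi)(\xi\cdot x)^s=s!\,p(x)$. So $g_0=0$, because $\sum_u p_u=0$, and $g_j=g-p_0$ once each cell contains at most one point of $X$.

The difference $g_{j+1}-g_j$ is the sum of
$$\phi_\lambda(x)=2\mu\big(\varphi_Q\varphi_{Q'}(\xi\cdot x)^s\big)\big(H_{u_{Q'}}-H_{u_Q}\big)(x)$$
over the pairs $\lambda=(Q,Q')$ of levels $j$ and $j+1$ for which $Q\cap Q'$ meets $X$. Call $\lambda$ *active* if $u_Q\ne u_{Q'}$ and these points are not both in $\pm Z$. The inactive terms and $p_0$ add up to some $v\in V_Z$.

*Step 3: counting.* For active $\lambda$, let $c_\lambda$ be the first point of $Q\cap Q'\cap X$. Neither $u_Q$ nor $u_{Q'}$ comes after $c_\lambda$. Hence $c_\lambda\notin\pm Z$, and one of the two strictly precedes $c_\lambda$.

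Fix one of the at most $2k$ possible values $u$ of $c_\lambda$. Let $u'$ be the nearest earlier point, and put $\varrho=|u-u'|$. If $c_\lambda=u$ at level $j$, then $\varrho\le C2^{-j}$, and one of $Q,Q'$ contains $u$ but not $u'$. For uniformly random $y$, such a cell exists with probability at most $C2^j\varrho$.

Only boundedly many pairs of each level contain $u$. Summing over $j$ with $2^j\varrho\le C$ shows that the expected number of active pairs is at most $Ck$. Fix $y$ for which the number is at most $Ck$.

*Step 4: estimates.* For active $\lambda$ of level $j$ put $\delta=\delta_\lambda=2^{-j}$ and $T_\lambda=T(c_\lambda,C\delta)$. Take $C$ so large that $\operatorname{sgn}(\xi\cdot x)=\operatorname{sgn}(c_\lambda\cdot x)$ whenever $x\notin T_\lambda$ and $\xi\in(Q\cup Q')\cap S$. For multi-indices $|\beta|\le s$ define
$$\psi_{\lambda\beta}=\delta^s\varphi_Q\varphi_{Q'}\cdot\big((\xi-c_\lambda)/\delta\big)^\beta,\qquad K_{\lambda\beta}=\Lambda\mathcal C\psi_{\lambda\beta}.$$
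Expanding $(\xi\cdot x)^s$ about $c_\lambda$ and using (7), we get
$$|\phi_\lambda|\le C\sum_\beta|\langle g,K_{\lambda\beta}\rangle|\,\mathbf 1_{T_\lambda}.$$
By Lemma 3.4, it suffices to verify (4) for each fixed $\beta$, which we now drop from the notation.

Off $T_\lambda$, the function $\mathcal C\psi_\lambda$ agrees locally with an element of $\mathcal P$. As $\Lambda$ is a differential operator, $K_\lambda=0$ there. On $T_\lambda$,
$$|K_\lambda|=|\mathcal C\Lambda\psi_\lambda|\le C\delta^s\delta^{s-2\ell}\delta^d=C/\delta.$$

Next, $\langle K_\lambda,K_{\lambda'}\rangle=\langle\Lambda\psi_\lambda^-,\psi_{\lambda'}\rangle$. For $\delta'=\delta_{\lambda'}\le\delta$ this gives
$$(\delta\delta')^{1/2}|\langle K_\lambda,K_{\lambda'}\rangle|\le C(\delta\delta')^{1/2}\delta^{s-2\ell}(\delta')^{s+d}=C(\delta'/\delta)^{\ell+d/2}.$$
The inner product vanishes unless $\operatorname{supp}\psi_{\lambda'}$ meets $\pm\operatorname{supp}\psi_\lambda$. For a given $\lambda$ and any scale $\delta'$, this happens for at most $C\max\{1,(\delta/\delta')^d\}$ pairs $\lambda'$. Schur's test with weights $\delta_\lambda^{d/2}$ shows that the Gram matrix of the functions $\delta_\lambda^{1/2}K_\lambda$ has bounded norm. This proves (4).

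*Step 5: even $d$.* Regard $g$ as a function of one more variable. The $L_q(S)$ norm of a positively homogeneous function is a constant multiple of its Gaussian norm, which an unused variable does not affect. The resulting $\phi_\lambda$ do not involve the new variable, since $\mu$ uses only points and derivatives in the original space. So the decomposition and its estimates descend. ∎

**Other inputs, and biases.** Proposition 3.3 concerns only norms of homogeneous functions. Theorem 3.1 therefore also holds for Gaussian inputs, and for densities on $S$ bounded above and below.

It holds on the hemisphere $x_{d+1}>0$ as well. Multiplying $p_0$ in Step 1 by $\operatorname{sgn}x_{d+1}$ adds one gate, leaves $g$ unchanged on the hemisphere, and makes $|g|$ even. By central projection, this case covers networks with biases on $\mathbf R^d$ under the weight $(1+|x|^2)^{-(d+1+qs)/2}$.

## 4 Lower bound for $q<2$ and $q>4$

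Put
$$\kappa=\frac q{2(q-1)}\quad(q<2),\qquad\qquad \kappa=1+\frac1{a+3s+6},\quad a=\frac{6q}{q-4}\quad(q>4).$$
In both cases $\kappa>1$.

**Theorem 4.1** *Let $q\notin[2,4]$ and $0<\varepsilon<1$. There is $c=c(d,s,q,t,\varepsilon)>0$ with the following property. For every large $k$ some $f$ has $\|f\|=1$ and $E_k(f)\le\varepsilon$, while every run satisfies*
$$\|f-h_m\|\ge1-\varepsilon\qquad\text{for all } m\le ck^\kappa .$$

We first construct a function on which a single stage gains very little. We then add a small decoy that occupies the algorithm.

**Proposition 4.2** *Let $q\notin[2,4]$, $\varepsilon>0$ and $u_0\in S$. For every large $k$ there is $F$ with $\|F\|=1$, whose best approximation from $V_{\{u_0\}}$ is zero, such that*
$$E_k(F)\le\varepsilon,\qquad E_2(F)^q\ge1-C_\varepsilon k^{-\kappa}.$$
*If $q<2$, then $E_b(F)^q\ge1-C_{\varepsilon,b}k^{-\kappa}$ for every fixed $b$.*

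We need three properties of small networks.

**Lemma 4.3** *Let $\#Y\le b$ and $g\in V_Y$.*

*(a) If at most one point of $\pm Y$ lies within $\varrho\le1$ of $w$, then $\|g\mathbf 1_{T(w,\tau)}\|^q\le C_b(\tau/\varrho)\|g\|^q$.*

*(b) If $d=2$ and $U$ is a cap of radius $\rho$, then $\|g\mathbf 1_U\|^q\le C_b\rho\|g\|^q$.*

*(c) An $L_1$-bounded sequence in $\mathrm{lin}_b$ has a subsequence converging almost everywhere to an element of $\mathrm{lin}_b$.*

**Proof** Apply Proposition 3.3 with $Z=\emptyset$, and then (2). This bounds $|g|^q$ by $C_b\|g\|^q$ times the sum of 1 and at most $Cb$ functions $\vartheta^{-1}\mathbf 1_{T(u,\vartheta)}$. Here $\vartheta=\operatorname{dist}(u,u')$ for distinct $u,u'\in\pm Y$.

In (a), the hypothesis forces $\max\{\vartheta,\operatorname{dist}(u,\pm w)\}\ge\varrho/2$, so (1) applies. In (b), use $|U\cap T(u,\vartheta)|\le C\rho\vartheta$.

For (c), pass to a subsequence whose gates converge, with limit set $Z$. Replacing the gates by their limits changes the functions only on shrinking neighborhoods of the spheres $u^\perp$, $u\in Z$. The modified functions are therefore bounded in the finite-dimensional space $V_Z$, and a subsequence converges. ∎

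Part (a) also explains why a stage needs two units. A function $p(H_u-H_{u'})$ with $u'$ very close to $u$ lies in $\mathrm{lin}_2$, yet no single unit reduces its norm appreciably.

**Proof of Proposition 4.2** *Step 1: reduction to $d=2$.* Extend an example on the 2-sphere homogeneously with degree $s$ to $\mathbf R^3$, and regard it as a function on $\mathbf R^{d+1}$.

Let $\omega$ be uniform on the 2-sphere, $R$ the length of a standard Gaussian vector in $\mathbf R^3$, and $A$ a standard Gaussian $(d-2)\times3$ matrix, all independent. Then $x=(R\omega,A\omega)$ is standard Gaussian. For fixed $R$ and $A$, a network in $x$ with $b$ gates is a network in $\omega$ with $b$ gates, and a gate $u_0\in\mathbf R^3$ is preserved.

Conditioning on $R$ and $A$ shows that the extension preserves every ratio $E_b(F)/\|F\|$, and also the condition on $V_{\{u_0\}}$. So let $d=2$.

*Step 2: a building block.* Use colatitude $r$ and longitude $\theta$ about a pole $w$. Let $\rho$ be small, let $N>s$ with $N\equiv1\pmod4$, and put $\delta=\rho/N$. In coordinates with $w=(0,0,1)$, define
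$$B(x)=(w\cdot x)^s\,\frac N2\int_0^{2\pi}\cos(Ny)\big(H_{(\cos y,\sin y,0)}-H_{(\cos y,\sin y,\delta)}\big)(x)\,dy .$$
Each indicator equals 1 on an arc of values of $y$ centered at $\theta$. Integrating over these arcs gives
$$B=\cos^s r\,\cos(N\theta)\Big[1-\cos\big(N\arcsin\min\{1,\delta|\cot r|\}\big)\Big].$$
Now freeze the indicators on each of $n$ equal intervals of $y$. For a given $x$, this alters each of them on at most two intervals. Hence
$$\text{some } g\in\mathrm{lin}_{2n}\text{ has }\ \|B-g\|_\infty\le4\pi N/n.\tag{8}$$

For $L\ge4$, let $B^*$ be the restriction of $B$ to the two annuli $\{\rho/L<\sin r<L\rho\}$. The bracket in the formula for $B$ is at most $\min\{2,C\rho^2\cot^2r\}$, and it is bounded below where $\frac12\le\rho\cot r\le1$. So, with constants independent of $L$ and $N$,
$$\|B^*\|^q\ge c\rho^2,\qquad|B-B^*|\le2\cdot\mathbf 1_{\{\sin r\le\rho/L\}}+C\frac{\rho^2}{\sin^2r}\mathbf 1_{\{\sin r\ge L\rho\}}.\tag{9}$$

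We can write $J(B^*)=\chi(r)\Phi_0(N\theta)$, where $\Phi_0=J(\cos)$ has mean zero and $\chi$ has supremum and total variation at most $C_L$. Since $N>s$, this function is orthogonal to $\mathcal P$ on every circle of constant $r$.

*Step 3: the case $q<2$.* Fix $N$, take $w=u_0$, and let $F=B^*/\|B^*\|$. Then $J(F)$ annihilates $V_{\{u_0\}}$, so the best approximation from that space is zero.

By (9), $\|B-B^*\|^q\le C\rho^2(L^{-2}+L^{2-2q})$. Choosing $L$ large and using (8), we get $E_k(F)\le\varepsilon$ with $k\asymp\rho^{-2/q}$.

Let $\phi\in\mathrm{lin}_b$, let $U$ be the support of $F$, and put $y=\|\phi\mathbf 1_U\|$. For small $\rho$, Lemma 4.3(b) gives $\|\phi\mathbf 1_{S\setminus U}\|^q\ge cy^q/\rho$. Therefore
$$\|F-\phi\|^q\ge1-qy+cy^q/\rho\ge1-C\rho^{1/(q-1)}\ge1-Ck^{-\kappa}.$$

*Step 4: the construction for $q>4$.* Put $\eta=\rho^a$, and let $N$ be the least admissible integer above $\rho^{-(a+3s+3)}$. Then $\delta\le\eta\rho^{3s+4}$, and the two sides are comparable.

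Choose $I\asymp(L\rho)^{-2}$ poles $w_i$ within distance 1 of $u_0$. We require them to be $8L\rho$-separated, with no great circle passing within $\rho^6$ of three of them. They can be chosen one at a time, since each earlier pole excludes area $C(L\rho)^2$ and each earlier pair excludes area $C\rho^5$.

Let $B_i,B_i^*$ be the blocks with pole $w_i$. By (8) there are networks $g_i$ with $O(N/\rho)$ units and $\|B_i-g_i\|_\infty\le\rho$. By (9) and separation,
$$\sum_i(B_i^*-g_i)^2\le C(\mathbf 1_U+L^{-2}),$$
where $U$ is the union of the inner caps and $|U|\le CL^{-4}$. Khintchine's inequality provides signs for which $F_0=\sum\pm B_i^*$ satisfies
$$\|F_0\|\ge cL^{-2/q},\qquad E_k(F_0)\le C(L^{-4/q}+L^{-1}),\qquad k\asymp IN/\rho .$$

Call the caps of radius $3\eta$ about the points $\pm w_i$ *spikes*. Define
$$\alpha=\begin{cases}0&\text{on the annuli},\\ L^{-1}(\rho/\eta)^{2/q}&\text{on the spikes},\\ L^{-1}&\text{elsewhere}.\end{cases}$$
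Then $\|\alpha\|\le C/L$. Let $F=F_0+\zeta\alpha$, where $\zeta:S\to\{\pm1\}$ will be chosen in Step 6. Fix $L$ so large that $E_k(F)\le\varepsilon\|F\|$ for every $\zeta$. From now on constants may depend on $L$, and $k\asymp\rho^{-(a+3s+6)}$.

Put $\Omega=\alpha^{q-2}$. The hypothesis $q>4$ enters through the bound
$$\eta\,\Omega= c\rho^{2-4/q}\eta^{-(1-4/q)}\ge c\rho^{-2}\qquad\text{on the spikes.}\tag{10}$$

*Step 5: no wedge correlates with $J(F_0)$.* We claim that, for every wedge $W$ and every $p\in\mathcal P$,
$$\int_Wp^2\Omega\ge c\int_Wp^2,\qquad\Big(\int_WJ(F_0)\,p\Big)^2\le C\rho^3\delta\int_Wp^2\Omega.\tag{11}$$

Let $\vartheta$ be the angle of $W$, and normalize $\sup_W|p|=1$. The wedge is a union of half great circles, its *meridians*, indexed by $\varphi\in(0,\vartheta)$. If $y$ is arc length along them, the area element is $c\sin y\,dy\,d\varphi$.

On each meridian, $p^2\sin y$ is a trigonometric polynomial of bounded degree. It is therefore at least half its maximum on an arc of fixed length. By separation, at least a third of that arc avoids the annuli. This proves the first inequality in (11), and (2) then gives $\int_Wp^2\Omega\ge c\vartheta$.

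If $\vartheta\le\rho^3\delta$, the second inequality follows from $|\int_WJ(F_0)p|\le C\vartheta$. So assume $\vartheta>\rho^3\delta$. Let $X_i=|\int_WJ(B_i^*)p|$, and let $\beta_i$ be the distance from $w_i$ to the nearer of the two great circles bounding $W$. We show that
$$X_i\le CD\big(\rho\delta\min\{1,\delta/\beta_i\}+\delta^2\big),\qquad D=(1+\delta/\vartheta)^s.\tag{12}$$

Use $(r,\theta)$ about $w_i$. On the annuli, all $\theta$-derivatives of the coordinate functions are $O(\rho)$. By the coefficient bound in (2), on their intersection with $\overline W$,
$$|\partial_\theta^lp|\le C(1+\rho/\vartheta)^{\min(l,s)}\le CN^{\min(l,s)}D,\qquad l\le s+2.$$
Let $\Phi_{l+1}$ be the periodic primitive of $\Phi_l$ with mean zero, and integrate by parts $s+2$ times in $\theta$. The remaining area integral is at most $C\rho^2N^{-2}D=C\delta^2D$. The boundary terms are boundedly many integrals
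$$\frac1N\int\Phi_{l+1}(N\theta(r))\,\big[N^{-l}(\partial_\theta^lp)\,\chi(r)\sin r\big]\,dr,$$
taken along arcs of $\partial W$ in the annuli on which $r$ is monotone.

The bracket has supremum and total variation at most $C\rho D$, because $\partial_\theta^lp$ has boundedly many intervals of monotonicity on a great circle. A great circle at distance $\beta\ge\beta_i$ from the pole has equation $\cos(\theta-\theta_0)=\tan\beta\cot r$. Thus $|\theta'(r)|$ is monotone and at least $c\beta_i/\rho^2$ on each arc. Using either the trivial bound or one integration by parts in $r$, each boundary term is at most
$$CN^{-1}\rho D\min\{\rho,\ \rho^2/(N\beta_i)\}.$$
This proves (12).

Since $D\le C\rho^{-3s}$, the indices with $\beta_i\ge\eta$ contribute in total at most $C\rho^{-1-3s}\delta^2/\eta\le C\rho^3\delta$. The square of this is at most $C\rho^3\delta\vartheta$, as required. At most four indices have $\beta_i<\eta$. Fix one of them.

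If $\vartheta\ge\delta/\rho$, then (12) gives $X_i^2\le C\rho^2\delta^2\le C\rho^3\delta\vartheta$.

If $\vartheta<\delta/\rho$, then $\vartheta<\eta$, so each meridian has a point within $2\eta$ of $\pm w_i$. Let $m_\varphi$ be the value of $|p\sin y|$ at that point. Along the great circle, this function is $\pi$-periodic and $C$-Lipschitz. It is therefore at most $m_\varphi+C\rho$ on the annuli of $w_i$, which meet the meridian in length $O(\rho)$. By Cauchy–Schwarz,
$$X_i^2\le C\rho^2\Big(\int_0^\vartheta(m_\varphi+\rho)\,d\varphi\Big)^2\le C\rho^3\delta\vartheta+C\rho\delta\int_{\{m_\varphi>\rho\}}m_\varphi^2\,d\varphi .$$
When $m_\varphi>\rho$, we have $p^2\sin y\ge m_\varphi^2/4$ on an arc of length $\eta$ inside a spike. By (10), the last integral is at most $C\rho^2\int_Wp^2\Omega$. This completes the proof of (11).

*Step 6: choice of $\zeta$.* Each $\phi\in\mathrm{lin}_2$ is polynomial on each of at most four wedges that partition $S$. So (11) gives
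$$\|\phi\|_2^2\le C\int\phi^2\Omega,\qquad\langle J(F_0),\phi\rangle^2\le C\rho^3\delta\int\phi^2\Omega .$$

By Lemma 4.3(c) and uniform integrability, the set $\{\phi\in\mathrm{lin}_2:\|\phi\|_2\le1\}$ is precompact in $L_1$. By Lyapunov's convexity theorem, any finite family of integrable functions is annihilated by some $\pm1$-valued function. We can therefore choose $\zeta$ so that $\zeta\alpha^{q-1}$ annihilates both $V_{\{u_0\}}$ and a finite $L_1$-net of that set. As $\alpha$ is bounded, a sufficiently fine net ensures
$$\langle\zeta\alpha^{q-1},\phi\rangle^2\le\rho^3\delta\|\phi\|_2^2\qquad\text{for all }\phi\in\mathrm{lin}_2.$$

Now $J(F)=J(F_0)+\zeta\alpha^{q-1}$. It annihilates $V_{\{u_0\}}$, because no annulus meets $u_0^\perp$. Finally we use $|F|^{q-2}\ge\Omega$ and the scalar inequality $|x-y|^q\ge|x|^q-qJ(x)y+c|x|^{q-2}y^2$. For $\phi\in\mathrm{lin}_2$ they give
$$\|F\|^q-\|F-\phi\|^q\le q\langle J(F),\phi\rangle-c\int\phi^2\Omega\le C\rho^3\delta\le Ck^{-\kappa}.$$
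Normalizing $F$ completes the proof. ∎

**Proof of Theorem 4.1** Take $F$ from Proposition 4.2, and put
$$\Gamma=C_\varepsilon k^{-\kappa},\qquad\nu=3\Gamma/t,\qquad n=\lfloor\varepsilon^q/\nu\rfloor.$$
For small $\tau$ and $1\le i\le n$, let $u_i,u_i'$ lie on a fixed great circle through $u_0$, at arc lengths $i\tau$ and $i\tau+\tau^2$ from it. Choose $D_i=p_i(H_{u_i}-H_{u_i'})$ with $p_i\in\mathcal P$ and $\|D_i\|^q=\nu$. Their supports $W_i\subset T(u_i,\tau^2)$ are disjoint up to null sets. The function $f=F+\sum D_i$ satisfies $\|f-F\|\le\varepsilon$ and $E_k(f)\le2\varepsilon$.

Keep $k$ fixed, let $\tau\to0$ along any sequence, and take any run for each $\tau$. We show by induction on $m\le n$ that the gates in $Z_m$ tend to $\{\pm u_0\}$ and that $\|R_m\|\ge1-o(1)$.

Assume the statement about the gates, which is vacuous for $m=0$. There is then a slab $T=T(u_0,\tau')$, with $\tau'\to0$, containing all $W_i$ and all spheres $u^\perp$, $u\in Z_m$. Off $T$, the function $h_m$ agrees with some $v\in V_{\{u_0\}}$, and $v$ is bounded because $\|h_m\|\le2\|f\|$.

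Some uniformly bounded $\tilde v\in V_{Z_m}$ also agrees with $v$ off $T$. To obtain it, replace $u_0$ by a nearby point of $\pm Z_m$, or take $\tilde v=h_m$ if $Z_m$ is empty. Comparing the best approximation $h_m$ with $h_m-\tilde v$ gives $\|F-v\|\le\|F\|+o(1)$. Zero is the unique best approximation to $F$ from $V_{\{u_0\}}$, so $v\to0$. Thus $R_m=F+o(1)$ off $T$, and $\|R_m\|\ge1-o(1)$.

Now let $m<n$. Some $u_i$ has at most one point of $\pm Z_m$ within distance $\tau/3$. By Lemma 4.3(a), $\|h_m\mathbf 1_{W_i}\|\to0$, so the pair $D_i$ has gain $\nu+o(1)$. The selected $\phi\in V_Y$ therefore has gain at least $3\Gamma-o(1)$, and in particular $\|\phi\|\le2\|R_m\|$.

By Lemma 4.3(c), Fatou's lemma and $E_2(F)^q\ge1-\Gamma$, the part of this gain that comes from $S\setminus T$ is at most $\Gamma+o(1)$. Hence $\|\phi\mathbf 1_T\|$ is bounded below. Lemma 4.3(a), with $\varrho=\sqrt{\tau'}$, now forces both gates of $Y$ to lie within $\sqrt{\tau'}$ of $\pm u_0$. This completes the induction.

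Consequently, for small $\tau$ every run has $\|R_m\|\ge1-\varepsilon$ for all $m\le n$, and $n\ge ck^\kappa$. It remains to normalize $f$ and rename $\varepsilon$. ∎

## 5 Discussion

We have determined the values of $q$ for which greedy growth by pairs competes with global training on every target. For $2\le q\le4$, the cost of halving the error is linear in the width of the competitor, up to a logarithm. For every other $q\in(1,\infty)$ it lies between two powers of that width, both greater than one. The failure above 4 has no counterpart in the trigonometric result of [16]. It comes from the large number of hyperplanes that can pass close to one point.

The results have several limits. The constants depend on the dimension. Theorem 4.1 concerns individual targets, and does not assert a loss in the worst case over a Sobolev ball. The exponents in Theorems 3.1 and 4.1 do not match outside $[2,4]$.

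For $q<2$, Proposition 4.2 shows that no fixed number of units per stage restores a gain of order $1/k$. For $q>4$ our construction treats pairs only, and it is open whether larger stages extend the optimal range beyond 4. Smooth sigmoids, and Lebesgue measure on a bounded domain, are not covered by our argument.
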